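\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{On the Differential Equations Satisfied by the Eigenfunctions of
Truncated Fourier and Airy Transforms}
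\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenfunctions of the Airy integral operator, like the prolate spheroidal
wave functions, satisfy a second-order differential equation. The equation is
usually derived from a commuting differential operator, and such operators are
rare. We show that commutation is not needed. Consider, in one variable, any
polynomial in operators $U^{-1}\one_JU$, where each $J$ is a finite union of
intervals and each $U$ is a product of Fourier transforms, dilations and
polynomial phase factors. Every eigenfunction whose eigenvalue has finite
multiplicity satisfies a linear differential equation with polynomial
coefficients, of order bounded by a weighted count of the endpoints. The proof
is a dimension inequality, which in the two classical cases reduces to $9>8$.
For the Fourier and Airy transforms truncated to several intervals and several
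bands (bounded in the first case, bounded below in the second), and for nonzero
eigenvalues, we find the exact minimal order. We also bound the degrees and the
multiplicities in terms of the numbers of endpoints alone. We then prove a
dichotomy: when a nonlocal $U$ is truncated to a bounded finite union of
intervals, an eigenfunction with nonzero eigenvalue satisfies such an equation
if and only if some power of $U$ is a scalar. We give applications to random
matrix kernels, phase-space concentration, optical resonators and Toeplitz
matrices.

\medskip\noindent
{\bf Keywords:} {\it Airy integral operator; Time and band limiting; Prolate
spheroidal wave functions; Weyl algebra; Holonomic functions; Fox--Li operator}
\end{abstract}

\tableofcontents

\section{Introduction}

Many problems in signal processing, optics and random matrix theory lead to a
unitary transform that has been cut off sharply on both sides. The best known
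example is the Fourier transform restricted to an interval, whose
eigenfunctions are the prolate spheroidal wave functions \cite{SP}. Another is
the Airy integral operator
\[
 \mathcal T_cf(x)=\int_0^\infty \Ai(x+y+c)f(y)\,dy,\qquad x\ge0,
\]
whose spectrum determines the limit laws of the largest eigenvalues of Gaussian
random matrices \cite{TW1}. The eigenvalues of these operators cluster
exponentially, so the integral equation gives poor access to an individual
eigenfunction. What makes the eigenfunctions tractable is an ordinary
differential equation, which for $\mathcal T_c$ reads
\begin{equation}\label{airyode}
 (x\psi')'-(x^2+cx-\chi)\psi=0 .
\end{equation}
Shen and Serkh \cite{SS} used \eqref{airyode} to compute the eigendecomposition
of $\mathcal T_c$ to relative precision, to describe the eigenfunctions, and to
design finite-energy Airy beams. The reach of such methods depends on a basic
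question: which truncated transforms have eigenfunctions that satisfy a
differential equation?

Two approaches to this question are known. The first looks for a differential
operator that commutes with the integral operator. Slepian \cite{Sl83}
described the existence of such an operator as a lucky accident. The accident
has since been connected with bispectrality \cite{DG}, and Casper and Yakimov
\cite{CY} proved that it occurs for large families of kernels. It is
nevertheless fragile. The smooth difference kernels that commute with a
second-order operator on an interval have been classified \cite{Mo62,GH}, and
the kernel with two frequency bands is not among them. For that kernel,
Morrison \cite{Mo63} found a fourth-order equation in the exceptional case of a
degenerate eigenvalue.

The second approach is the theory of integrable kernels
\cite{JMMS,IIKS,TW2,HI}. For a kernel $K(x,y)=f(x)^Tg(y)/(x-y)$ with suitable
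$f$ and $g$, it produces a rational differential system for $(1-zK)^{-1}f$
whenever $1-zK$ is invertible. That theory is aimed at Fredholm determinants.
However, an equation for an eigenfunction can be extracted from it by passing
to a pole in $z$. For a single kernel of this kind, we regard the mere
existence of an equation as implicit in that literature.

In this paper, we answer the question for a whole algebra of operators on
$L^2(\R)$, using neither a commuting operator nor a Riemann--Hilbert problem.
The algebra contains every projection $U^{-1}\one_JU$, where $J$ is a finite
union of intervals and $U$ is a product of Fourier transforms, dilations and
polynomial phase factors. Each operator $T$ in the algebra has a \emph{type}
$(n,m)$, a pair of integers obtained by counting endpoints with weights. Our
main result (Theorem~\ref{thm:main}) is that an eigenfunction $\psi$ whose
eigenvalue has finite multiplicity $M$ satisfies a linear differential equation
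of order at most $n$, with polynomial coefficients of degree at most
$n(m-1)+M$. The operator need not be compact or self-adjoint, and its kernel
need not be a function. The equation depends on $\psi$, so this does not
conflict with the scarcity of commuting operators.

The result follows from one inequality (Theorem~\ref{thm:dim}). For a simple
nonzero eigenvalue of a compact $T$, it states that
\begin{equation}\label{introineq}
 \dim\spn\{x^j\psi^{(k)}:\ 0\le j\le a,\ 0\le k\le b\}\le na+mb
 \qquad\text{for }(a,b)\ne(0,0).
\end{equation}
The prolate and Airy problems both have type $(2,2)$. With $a=b=2$, nine
functions lie in a space of dimension eight, and the linear relation among them
is the classical equation. For a larger type, the number of functions still
grows quadratically and the bound only linearly, so a relation appears at a
higher order.

We then determine how far the result can be improved. For the Fourier and Airy
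transforms truncated to several intervals and several bands (bounded in the
Fourier case, bounded below in the Airy case), the minimal order is exactly $n$
for every eigenfunction with nonzero eigenvalue. The degrees and multiplicities
are bounded independently of the eigenvalue and of the positions of the
endpoints (Theorem~\ref{thm:bands}). For a single nonlocal transform $U$,
truncated to a bounded finite union of intervals, an eigenfunction with nonzero
eigenvalue satisfies an equation if and only if some power of $U$ is a scalar
(Theorem~\ref{thm:dichotomy}). On a bounded interval, for instance, such
eigenfunctions always satisfy an equation for the kernel $\Ai(x+y)$, and never
for the kernel $\Ai(x-y)$.

Obtaining a differential equation by comparing rates of growth is an idea of
Bernstein \cite{Be}; see also Lipshitz \cite{Li}. The use of commutators of low
rank is familiar from the theory of displacement structure \cite{KKM}. The
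argument closest to ours is that of Casper and Yakimov \cite{CY}, who count the
conditions under which boundary terms vanish for \emph{all} functions. There
are quadratically many such conditions, so their count is sensitive to the
number of endpoints. We ask only that the boundary terms vanish for \emph{one}
eigenfunction, which costs linearly many conditions. A fixed smoothing operator
removes the need for any prior knowledge of its regularity or decay.

Finally, Section~\ref{sec:app} gives four applications. The first concerns
kernels of random matrix theory. The second shows that multiband prolate
functions concentrate, for large bandwidth, on algebraic curves in the
time-frequency plane, up to finitely many points. The third shows that the
modes of a strip resonator, with nonzero eigenvalue, satisfy a differential
equation exactly when the resonator is stable and its Gouy phase is a rational
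multiple of $\pi$. The fourth gives recurrences for eigenvectors of Toeplitz
matrices with step symbols, of an order independent of the matrix size.

\section{Mathematical Preliminaries}

This section fixes notation and describes the operators that we study.
Throughout, $L^2=L^2(\R)$, $\cS$ is the Schwartz space, and $\cS'$ is the space
of tempered distributions. We write $\one_J$ for multiplication by the
indicator function of $J$. The multiplicity of an eigenvalue is the dimension
of its eigenspace.

\subsection{Differential operators with polynomial coefficients}

Let $\partial=d/dx$, and let $\W$ be the algebra of differential operators with
complex polynomial coefficients. It acts on $\cS'$. We write $\ord D$ for the
order of $D\in\W$. The \emph{degree} of $D$ is the largest degree of its
coefficients.

\begin{definition}
For integers $a,b\ge0$, let
\[
 \W_{a,b}=\spn\{x^j\partial^k:\ 0\le j\le a,\ 0\le k\le b\}.
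\]
We say that $\psi\in L^2$ \emph{satisfies an equation} of order at most $b$ and
degree at most $a$ if $L\psi=0$ in $\cS'$ for some nonzero $L\in\W_{a,b}$.
\end{definition}

The space $\W_{a,b}$ has dimension $(a+1)(b+1)$ and is closed under taking
formal adjoints. For a subspace $X\subset L^2$, we write $\W_{a,b}X$ for the
span of all $Df$ with $D\in\W_{a,b}$ and $f\in X$, and we put
\[
 X_{a,b}=\{f\in X:\ \W_{a,b}f\subset X\}.
\]

\begin{observation}\label{obs:indep}
If $f\in L^2$ is nonzero, then $f,xf,x^2f,\dots$ are linearly independent. By
the Fourier transform, so are $f,f',f'',\dots$. Hence $X_{a,b}=0$ whenever
$\max(a,b)\ge\dim X$.
\end{observation}

\begin{lemma}\label{lem:Lambda}
The operator $\Lambda=(x+i)^a(\partial+1)^b\in\W_{a,b}$ is a bijection of $\cS$
and of $\cS'$. For every $D\in\W_{a,b}$, the operator $\Lambda^{-1}D$ is
bounded on $L^2$.
\end{lemma}

\begin{proof}
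Multiplication by $x+i$ is a bijection of both spaces, and so is $\partial+1$
by the Fourier transform. Let $D=x^j\partial^k$. The function
$\rho=x^j(x+i)^{-a}$ is bounded together with all its derivatives, and
\[
 \Lambda^{-1}D=(\partial+1)^{-b}\rho\,\partial^k
 =\sum_{l=0}^k(-1)^l\binom kl(\partial+1)^{-b}\partial^{k-l}\circ\rho^{(l)} .
\]
Each $(\partial+1)^{-b}\partial^{k-l}$ is a bounded Fourier multiplier.
\end{proof}

\begin{lemma}\label{lem:delta}
Let $u=\sum_kD_kf_k$ be a finite sum with $f_k\in L^2$, $D_k\in\W$ and
$\ord D_k\le r$. If $u$ is supported in a finite set $S$, then it lies in the
span of the $r|S|$ distributions $\delta_s^{(l)}$ with $s\in S$ and $0\le l<r$.
\end{lemma}

\begin{proof}
The distribution $u$ is a finite combination of derivatives of delta functions,
and it belongs to $H^{-r}_{\rm loc}$. A combination whose highest derivative at
a point is $\delta^{(l)}$ lies in $H^{-r}_{\rm loc}$ only if $l<r$.
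\end{proof}

The next lemma will supply lower bounds on the order.

\begin{lemma}\label{lem:lower}
Let $\theta_1,\dots,\theta_n$ be distinct real linear combinations of
$|x|^{1/2}$, $|x|$ and $|x|^{3/2}$. Suppose that
$\psi=\sum_{j=1}^ne^{i\theta_j}A_j$ for large negative $x$. Suppose also that
each $A_j$ has, as $x\to-\infty$, a nonzero asymptotic expansion $\hat A_j$ in
decreasing powers of $|x|^{1/4}$, which may be differentiated term by term. If
$L\in\W$ and $L\psi=0$, then each $e^{i\theta_j}\hat A_j$ is a formal solution
of $L$. In particular, $\psi$ satisfies no equation of order less than $n$.
\end{lemma}

\begin{proof}
We have $0=L\psi=\sum_je^{i\theta_j}B_j$, where the $B_j$ have expansions of
the same kind. Suppose that these are not all zero. Dividing by the largest
power of $|x|$ that occurs gives $\sum_jc_je^{i\theta_j}\to0$, with constants
$c_j$ that are not all zero. For $j\ne k$, integration by parts gives
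$\int_{-2X}^{-X}e^{i(\theta_j-\theta_k)}dx=O(X^{1/2})$. The mean of
$|\sum_jc_je^{i\theta_j}|^2$ over $[-2X,-X]$ therefore tends to
$\sum_j|c_j|^2>0$, a contradiction. Finally, nonzero formal solutions with
distinct exponential factors are linearly independent, and an operator of order
$r$ has at most $r$ independent formal solutions \cite[Chapter 3]{vdPS}.
\end{proof}

\subsection{Elementary operators and words}

Let $\F f(\xi)=(2\pi)^{-1/2}\int e^{-i\xi x}f(x)\,dx$. A \emph{step function}
is a complex piecewise constant function with finitely many jumps.

\begin{definition}
The \emph{elementary operators} on $L^2$, and the automorphisms $\alpha$ of
$\W$ attached to them, are the following.
\begin{center}
\begin{tabular}{lcc}
\toprule
Operator & $\alpha(x)$ & $\alpha(\partial)$\\
\midrule
$\F^{\pm1}$ & $\pm i\partial$ & $\pm ix$\\
$f(x)\mapsto|t|^{1/2}f(tx)$, with $t\ne0$ real & $tx$ & $\partial/t$\\
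multiplication by $c(x)e^{q(x)}$ & $x$ & $\partial-q'(x)$\\
\bottomrule
\end{tabular}
\end{center}
In the last row, $c$ is a step function, $q$ is a complex polynomial, and
$ce^q$ is required to be bounded. The \emph{jumps} of this operator are those
of $c$. The other elementary operators have no jumps.
\end{definition}

An operator $G$ from the first two rows satisfies $GD=\alpha(D)G$ on $\cS'$ for
all $D\in\W$. For a multiplication operator, the same identity holds away from
the jumps.

\begin{definition}
A \emph{word} is a product $T=G_N\cdots G_1$ of elementary operators. If
$\alpha_j$ is the automorphism of $G_j$, put $\beta_1=\mathrm{id}$ and
$\beta_{j+1}=\alpha_j\circ\beta_j$. The word is \emph{closed} if
$\beta_{N+1}=\mathrm{id}$.
\end{definition}

In optical terms, a word is a sequence of lenses, apertures and stretches of
free space. It is closed when geometrical optics returns every ray to itself.

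\subsection{Unitary transforms}

Let $\G$ be the group of unitary operators generated by $\F$, the dilations,
and the multiplications by $e^{iQ}$ with $Q$ a real polynomial. Every $U\in\G$
preserves $\cS$, and is a word without jumps whose automorphism is
$D\mapsto UDU^{-1}$. Consequently $U^{-1}\one_JU$ is a closed word whenever $J$
is a finite union of intervals.

The group $\G$ contains the translations and the Fresnel propagators. It also
contains the Airy transform
\[
 \cA f(x)=\int\Ai(x+y)f(y)\,dy,\qquad \cA=\F^{-1}e^{ix^3/3}\F^{-1},
\]
which satisfies
\begin{equation}\label{airyauto}
 \cA^2=1,\qquad \cA x\cA^{-1}=\partial^2-x,\qquad
 \cA\partial\cA^{-1}=-\partial .
\end{equation}

\begin{definition}
An element $U\in\G$ is \emph{local} if $Uf(x)=e^{iQ(x)}|t|^{1/2}f(tx+s)$ for a
real polynomial $Q$ and real numbers $s$ and $t\ne0$. Otherwise it is
\emph{nonlocal}.
\end{definition}

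\begin{lemma}\label{lem:nonlocal}
A nonlocal $U\in\G$ maps compactly supported $L^2$ functions to real-analytic
functions, and $\one_JU\one_J$ is compact for every bounded $J$.
\end{lemma}

\begin{proof}
Let $Y=UxU^{-1}$, $P=U\partial U^{-1}$ and $r=\ord Y$. Suppose first that
$r=0$. Comparing leading terms in $[P,Y]=1$ shows that $Y=tx+s$ and
$P=t^{-1}(\partial-iQ')$ for some polynomial $Q$. Since $Y$ is symmetric and
$P$ is skew-symmetric, $t$, $s$ and $Q'$ are real. A unitary operator that
preserves $\cS$ and commutes with $x$ and $\partial$ is a scalar, so $U$ is
local. Hence $r\ge1$.

We next show, by a leading-term argument of the kind used by Dixmier
\cite{Di}, that the leading coefficient of $Y$ is constant. Suppose that it has
degree $d\ge1$. Let $D$ have order $v$ and a leading coefficient of degree $u$,
and put $\kappa(D)=ru-dv$. If $\kappa(D)\ne0$, then $[Y,D]$ has order $v+r-1$
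and a leading coefficient of degree $u+d-1$. Thus
$\kappa([Y,D])=\kappa(D)+d-r$. If $d\ge r$, start from $D=x$, for which
$\kappa>0$. If $d<r$, start from $D=\partial$, for which $\kappa<0$. In both
cases, no iterated commutator $[Y,[Y,\dots[Y,D]]]$ vanishes. This is
impossible, because iterated commutators with $x$ annihilate each element of
$\W$, and $Y$ is the image of $x$ under an automorphism.

So $Y$ is elliptic with analytic coefficients. If $f$ is supported in $[-R,R]$,
then $\|Y^kUf\|=\|x^kf\|\le R^k\|f\|$ for all $k$. By the theorem on elliptic
iterates \cite{KN}, a function $u$ with $\|Y^ku\|\le C^{k+1}(rk)!$ for all $k$
is real-analytic. Hence $Uf$ is real-analytic. The case $k=1$ and the local
elliptic estimate show that $U\one_J$ is bounded from $L^2$ to
$H^r_{\rm loc}$, which gives compactness.
\end{proof}

\section{Analytical Apparatus}

We now measure how far an operator is from commuting with $\W$. We compute this
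measure for closed words and for integrable kernels, and then derive the
dimension inequality.

\subsection{The type of an operator}

\begin{definition}
Let $V\subset\W$ be a finite-dimensional subspace. A \emph{relation} over $V$
is a tensor $\sum_kD_k\otimes f_k\in V\otimes L^2$ such that $\sum_kD_kf_k=0$
in $\cS'$. For a bounded operator $T$ on $L^2$ and an automorphism $\alpha$ of
$\W$, define the linear space
\[
 Z_V(T,\alpha)=\Bigl\{\sum_k\alpha(D_k)Tf_k:\
 \sum_kD_k\otimes f_k\text{ is a relation over }V\Bigr\}\subset\cS'.
\]
We say that $T$ is \emph{of type $(n,m)$}, where $n,m\ge0$ are integers, if
\[
 \dim Z_{\W_{a,b}}(T,\mathrm{id})\le na+mb\qquad\text{for all }a,b\ge0 .
\]
\end{definition}

If one tries to extend $T$ to distributions by the rule $T(Df)=\alpha(D)Tf$,
then $Z_V(T,\alpha)$ is the ambiguity of the extension. A type is an upper
bound, and need not be the least one.

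\begin{lemma}\label{lem:rules}
For bounded operators $T,T'$ and automorphisms $\alpha,\alpha'$,
\begin{equation}\label{chain}
 \dim Z_V(T'T,\alpha'\circ\alpha)\le
 \dim Z_V(T,\alpha)+\dim Z_{\alpha(V)}(T',\alpha').
\end{equation}
If $T$ and $T'$ are of types $(n,m)$ and $(n',m')$, then their product and
their linear combinations are of type $(n+n',m+m')$.
\end{lemma}

\begin{proof}
Consider the relations over $V$ for which $\sum_k\alpha(D_k)Tf_k=0$. They form
a subspace of codimension $\dim Z_V(T,\alpha)$ among all relations. For each of
them, $\sum_k\alpha(D_k)\otimes Tf_k$ is a relation over $\alpha(V)$, and so
$\sum_k\alpha'(\alpha(D_k))T'Tf_k$ lies in $Z_{\alpha(V)}(T',\alpha')$. This
proves \eqref{chain} and the statement on products. For linear combinations,
use $Z_V(cT+c'T',\mathrm{id})\subset Z_V(T,\mathrm{id})+Z_V(T',\mathrm{id})$.
\end{proof}

\begin{theorem}\label{thm:words}
Let $T=G_N\cdots G_1$ be a closed word in which $G_j$ has $s_j$ jumps. Then $T$
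is of type $(n,m)$, where
\[
 n=\sum_{j=1}^Ns_j\ord\beta_j(x),\qquad
 m=\sum_{j=1}^Ns_j\ord\beta_j(\partial).
\]
\end{theorem}

\begin{proof}
Let $G$ be an elementary operator with automorphism $\alpha$ and $s$ jumps.
Suppose that all elements of $V$ have order at most $r$. We claim that
$\dim Z_V(G,\alpha)\le sr$.

For a Fourier transform or a dilation, every relation gives
$\sum_k\alpha(D_k)Gf_k=G\sum_kD_kf_k=0$. For multiplication by $ce^q$, the
distribution $\sum_k\alpha(D_k)Gf_k$ equals $ce^q\sum_kD_kf_k=0$ on each open
interval where $c$ is constant. It is therefore supported on the jumps. In this
case $\alpha$ preserves the order, so the claim follows from
Lemma~\ref{lem:delta}.

The elements of $\beta_j(\W_{a,b})$ have order at most
$a\ord\beta_j(x)+b\ord\beta_j(\partial)$. Apply \eqref{chain} repeatedly and
add the resulting bounds.
\end{proof}

\begin{observation}\label{obs:types}
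Let $J$ be a finite union of intervals with $\nu$ finite endpoints, and let
$U\in\G$. Then $U^{-1}\one_JU$ is of type
$(\nu\ord UxU^{-1},\ \nu\ord U\partial U^{-1})$. In particular, using
\eqref{airyauto}, we obtain the following types:
\[
 \one_J:\ (0,\nu),\qquad \F^{-1}\one_J\F:\ (\nu,0),\qquad
 \cA\one_J\cA:\ (2\nu,\nu).
\]
By Lemma~\ref{lem:rules}, every polynomial in such projections has a type. This
type does not depend on the positions of the endpoints.
\end{observation}

\begin{remark}
In the phase plane, the edges of the three projections above are vertical
lines, horizontal lines and parabolas, respectively. The numbers $n$ and $m$
count the complex intersections of the edges with a generic vertical line and a
generic horizontal line. The two classical configurations, a rectangle and a
line with a parabola, both give $(2,2)$.
\end{remark}

\subsection{Integrable kernels}

The kernels of random matrix theory also have a type, so they may be adjoined
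to the algebra.

\begin{theorem}\label{thm:integrable}
Let $S\subset\R$ be finite, and let $\Omega$ be a rational $r\times r$ matrix
with no poles on $\R\setminus S$. Let $f,g\colon\R\setminus S\to\C^r$ satisfy
\[
 f'=\Omega f,\qquad g'=-\Omega^Tg,\qquad f^Tg=0 .
\]
Suppose that $T$ is bounded on $L^2$ and acts on $C_c^\infty(\R\setminus S)$ by
the kernel $f(x)^Tg(y)/(x-y)$. Let $Q$ be a common denominator of the entries
of $\Omega$, with no zeros on $\R\setminus S$, and let $d$ bound the degrees of
$Q$ and $Q\Omega$. Then $T$ is of type $(r,\ rd+2|S|)$.
\end{theorem}

\begin{proof}
Let $X(j,k)$ be the space of functions $p^Tf/Q^j$ on $\R\setminus S$, where $p$
is a vector of polynomials of degree less than $k$. Then $\dim X(j,k)\le rk$,
and
\[
 xX(j,k)\subset X(j,k+1),\qquad X(j,k)+\partial X(j,k)\subset X(j+1,k+d).
\]
The kernel of $T$ is smooth on $(\R\setminus S)^2$. On this set, $[x,T]$ and
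$[\partial,T]$ have the kernels
\[
 f(x)^Tg(y)\qquad\text{and}\qquad
 f(x)^T\,\frac{\Omega(x)^T-\Omega(y)^T}{x-y}\,g(y).
\]
So, for $\phi\in C_c^\infty(\R\setminus S)$, the restrictions of $[x,T]\phi$
and $[\partial,T]\phi$ to $\R\setminus S$ lie in $X(0,1)$ and $X(1,d)$. By the
product rule for commutators, the restriction of $[D,T]\phi$ lies in
$X(b,a+db)$ for every $D\in\W_{a,b}$. Let $Z'\subset\cS'$ be the span of all
these $[D,T]\phi$. By Lemma~\ref{lem:delta}, $\dim Z'\le r(a+db)+|S|b$.

Let $\Lambda$ be as in Lemma~\ref{lem:Lambda}. Suppose that $h\in\cS$ satisfies
the $|S|b$ conditions $h^{(l)}(s)=0$ for $s\in S$ and $l<b$. Multiplying $h$ by
cutoffs gives $\phi_j\in C_c^\infty(\R\setminus S)$ with $\phi_j\to h$ and
$\Lambda\phi_j\to\Lambda h$ in $L^2$. Since $Z'$ is closed,
$[\Lambda,T]h\in Z'$. Therefore $Z''=Z'+[\Lambda,T]\cS$ has dimension at most
$r(a+db)+2|S|b$.

Every relation over $\W_{a,b}$ is a sum of relations
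$D\otimes\phi-\Lambda\otimes h$, with $\phi\in L^2$ and $h=\Lambda^{-1}D\phi$.
If $\phi\in C_c^\infty(\R\setminus S)$, then $h\in\cS$ and
\[
 DT\phi-\Lambda Th=[D,T]\phi-[\Lambda,T]h\in Z''.
\]
The left side is a continuous function of $\phi\in L^2$ with values in $\cS'$,
so it lies in $Z''$ for every $\phi\in L^2$. Thus
$Z_{\W_{a,b}}(T,\mathrm{id})\subset Z''$.
\end{proof}

The functions $f$ and $g$ may vanish on some components of $\R\setminus S$, so
the theorem includes restrictions to finite unions of intervals.

\subsection{The dimension inequality}

We first isolate the linear algebra.

\begin{lemma}\label{lem:abstract}
Let $B$ be a bounded operator on a Hilbert space, and put $E=\ker B$ and
$E^*=\ker B^*$. Let $R$ be a finite-dimensional space of bounded operators.
Suppose that $E$ is finite-dimensional, and that the ranges of all the
commutators $[B,\rho]$, $\rho\in R$, lie in one finite-dimensional space $Y$.
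Then, for every finite-dimensional subspace $X$,
\begin{equation}\label{abs1}
 \dim RX\le\dim Y+\dim E+\dim R(BX).
\end{equation}
If $E^*$ is also finite-dimensional, then
\begin{equation}\label{abs2}
 \dim RE\le\dim Y+\dim E-\dim E^*
 +\dim\{\eta\in E^*:\ \rho^*\eta\in E^*\text{ for all }\rho\in R\}.
\end{equation}
\end{lemma}

\begin{proof}
The identity $B\rho f=[B,\rho]f+\rho Bf$ shows that $B$ maps $RX$ into
$Y+R(BX)$. The kernel of this map lies in $E$, which proves \eqref{abs1}.

The range of $B$ is orthogonal to $E^*$. Hence $B$ maps $RE$ into
$Y\cap(E^*)^\perp$, and
\[
 \dim\bigl(Y\cap(E^*)^\perp\bigr)=\dim Y-\dim E^*+\dim(E^*\cap Y^\perp).
\]
If $\eta\in E^*\cap Y^\perp$ and $\rho\in R$, then for every $f$,
\[
 \langle Bf,\rho^*\eta\rangle
 =\langle B\rho f,\eta\rangle-\langle[B,\rho]f,\eta\rangle=0 .
\]
Thus $\rho^*\eta\in E^*$, and \eqref{abs2} follows.
\end{proof}

\begin{theorem}[Dimension inequality]\label{thm:dim}
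Let $T$ be of type $(n,m)$, and let $\lambda\in\C$. Put $E=\ker(T-\lambda)$ and
$E^*=\ker(T^*-\bar\lambda)$, and suppose that $\dim E<\infty$. For all
$a,b\ge0$ and every finite-dimensional $X\subset L^2$,
\begin{equation}\label{weak}
 \dim\W_{a,b}X\le na+mb+\dim E+\dim\W_{a,b}(T-\lambda)X .
\end{equation}
If also $\dim E^*<\infty$, then
\begin{equation}\label{strong}
 \dim\W_{a,b}E-\dim E^*_{a,b}\le na+mb+\dim E-\dim E^*,
\end{equation}
and $E^*_{a,b}=0$ as soon as $\max(a,b)\ge\dim E^*$.
\end{theorem}

\begin{proof}
Let $Z=Z_{\W_{a,b}}(T,\mathrm{id})$. We apply Lemma~\ref{lem:abstract} with
\[
 B=T-\lambda,\qquad R=\Lambda^{-1}\W_{a,b},\qquad Y=\Lambda^{-1}Z .
\]
By Lemma~\ref{lem:Lambda}, $R$ consists of bounded operators, and $Y$ is a
subspace of $L^2$ of dimension at most $na+mb$. Let $\rho=\Lambda^{-1}D\in R$,
$f\in L^2$ and $h=\rho f$. Then $\Lambda\otimes h-D\otimes f$ is a relation, so
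\[
 [B,\rho]f=\Lambda^{-1}(\Lambda Th-DTf)\in Y .
\]
Since $\Lambda$ is injective, $\dim RX=\dim\W_{a,b}X$ for every subspace $X$.
Therefore \eqref{abs1} gives \eqref{weak}.

For $\eta\in L^2$, put $\chi=(\Lambda^{-1})^*\eta$. The map $\eta\mapsto\chi$
is injective, because $\Lambda^{-1}$ has dense range. Testing against $\cS$
shows that $(\Lambda^{-1}D)^*\eta=D^\dagger\chi$, where $D^\dagger$ is the
formal adjoint. The last term of \eqref{abs2} is therefore at most
$\dim E^*_{a,b}$, which gives \eqref{strong}. The final statement is
Observation~\ref{obs:indep}.
\end{proof}

\begin{remark}
When $\dim E=\dim E^*$, inequality \eqref{strong} has the shape of the
Riemann--Roch formula for a line bundle of degree $g-1$, twisted by
$\mathcal O(a,b)$, on a curve of genus $g=(n-1)(m-1)$ in
$\mathbb P^1\times\mathbb P^1$. In this analogy, which we do not use, the
classical cases have genus one.
\end{remark}

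\section{The Differential Equations}

This section contains the main results: the general existence theorem, its
sharp form for the Fourier and Airy transforms, and the dichotomy for a single
truncated transform.

\subsection{Existence, order and degree}

\begin{theorem}\label{thm:main}
Let $T$ be of type $(n,m)$. For instance, $T$ may be any polynomial in closed
words and in the operators of Theorem~\ref{thm:integrable}. Let $\lambda$ be an
eigenvalue of finite multiplicity $M$, let $\psi$ be an eigenfunction, and put
$M^*=\dim\ker(T^*-\bar\lambda)$.
\begin{enumerate}
\item[(i)] The function $\psi$ satisfies an equation of order at most $n$ and
degree at most $n(m-1)+M$.
\item[(ii)] If $M=M^*=1$, the degree can be taken to be at most $n(m-1)$.
\item[(iii)] If $M=M^*$, and $\psi$ satisfies no equation of order less than
$n$, then its equations of order $n$ are the polynomial multiples of a single
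one, whose degree is at most $n(m-1)$.
\end{enumerate}
\end{theorem}

The condition $M=M^*$ holds automatically if $T$ is self-adjoint, or if $T$ is
compact and $\lambda\ne0$.

\begin{proof}
By \eqref{weak}, $\dim\W_{a,b}\psi\le na+mb+M$ for all $a,b$. In view of
Observation~\ref{obs:indep}, this forces $n,m\ge1$. Now take $b=n$, and note
that
\begin{equation}\label{surplus}
 \dim\W_{a,n}-(na+mn)=a+1-n(m-1).
\end{equation}
For $a=n(m-1)+M$, the right side exceeds $M$. The map $D\mapsto D\psi$ then has
a nonzero kernel in $\W_{a,n}$, which proves (i).

If $M=M^*=1$, then \eqref{strong} gives $\dim\W_{a,n}\psi\le na+mn$. The right
side of \eqref{surplus} is already positive for $a=n(m-1)$, which proves (ii).

For (iii), let $L_1$ and $L_2$ be operators of order $n$ that annihilate
$\psi$, with leading coefficients $p_1$ and $p_2$. Then $p_2L_1-p_1L_2$ has
lower order and annihilates $\psi$, so it is zero. All such operators are thus
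polynomial multiples of one operator with coprime coefficients. The multipliers
form an ideal of $\C[x]$, and a generator of this ideal gives an annihilator
$L$ of which all the others are multiples. Let $a_0$ be the degree of $L$. For
$a\ge\max(a_0,M)$, inequality \eqref{strong} gives
\[
 na+mn\ge\dim\W_{a,n}\psi=(a+1)(n+1)-(a-a_0+1)=na+n+a_0 .
\]
Hence $a_0\le n(m-1)$.
\end{proof}

\begin{corollary}\label{cor:inhom}
Let $T$ be of type $(n,m)$, and suppose that $\ker(T-\lambda)$ is
finite-dimensional, possibly zero. If $f\in L^2$ and $(T-\lambda)f$ satisfies
an equation, then so does $f$.
\end{corollary}

\begin{proof}
Suppose that a nonzero $L\in\W_{a_0,b_0}$ annihilates $h=(T-\lambda)f$. Then so
does every element of $\W_{a-a_0,a-b_0}L\subset\W_{a,a}$, and hence
$\dim\W_{a,a}h=O(a)$. By \eqref{weak}, $\dim\W_{a,a}f=O(a)$, which is less than
$(a+1)^2$ for large $a$.
\end{proof}

\begin{remark}
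Finite multiplicity cannot be dropped, since every function supported in $J$ is
an eigenfunction of $\one_J$. On the other hand, the eigenvalue need not be
isolated.
\end{remark}

\subsection{Several intervals and several bands}

Let $I$ and $J$ be nonempty finite unions of nondegenerate intervals, the
intervals in each union having disjoint closures. Let $\mu$ and $\nu$ be the
numbers of finite endpoints of $I$ and $J$. We consider two cases.
\begin{center}
\begin{tabular}{llll}
\toprule
Case & Projection $K$ & Assumption & $(n,m)$\\
\midrule
Fourier & $\F^{-1}\one_J\F$ & $I,J$ bounded & $(\nu,\ \mu)$\\
Airy & $\cA\one_J\cA$ & $I,J$ bounded below & $(2\nu,\ \mu+\nu)$\\
\bottomrule
\end{tabular}
\end{center}
In both cases $K\one_I$ is a Hilbert--Schmidt operator, and it is of type
$(n,m)$ by Observation~\ref{obs:types}. An eigenfunction of $\one_IK\one_I$
with eigenvalue $\lambda\ne0$ extends from $I$ to the entire function
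$\psi=\lambda^{-1}K\one_I\psi$, which is an eigenfunction of $K\one_I$.

\begin{theorem}\label{thm:bands}
In either case, let $\lambda\ne0$ be an eigenvalue of $\one_IK\one_I$, and let
$\psi$ be an eigenfunction, extended as above.
\begin{enumerate}
\item[(i)] The least order of an equation satisfied by $\psi$ is exactly $n$.
There is an equation $L\psi=0$ of order $n$ and degree at most $n(m-1)$.
\item[(ii)] The multiplicity of $\lambda$ is at most
$\lfloor n/2\rfloor\lfloor m/2\rfloor$. In the Fourier case, this is the number
of intervals times the number of bands.
\item[(iii)] In the Fourier case, every endpoint of $I$ is a singular point of
$L$. There are at most $(\mu-1)(\nu-1)-1$ other finite singular points, and all
solutions are analytic at these.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $t_1,\dots,t_\nu$ be the finite endpoints of $J$, and write
\[
 C[w](x)=\int_I\frac{w(y)\psi(y)}{x-y}\,dy .
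\]
Integrating over $J$ in the kernel of $K$, we find that, for $x$ to the left of
$I$ and for suitable signs,
\begin{align*}
 \lambda\psi(x)&=\frac1{2\pi i}\sum_{j=1}^\nu\pm e^{it_jx}C[e^{-it_jy}](x)
 &&\text{(Fourier)},\\
 \lambda\psi(x)&=\sum_{j=1}^\nu\pm\Bigl(\Ai(x+t_j)\,C[\Ai'(y+t_j)](x)
 -\Ai'(x+t_j)\,C[\Ai(y+t_j)](x)\Bigr)&&\text{(Airy)}.
\end{align*}
Each density $w\psi\one_I$ that occurs here is nonzero and is integrable
against $e^{|y|}$, so its moments are not all zero. Each $C[w]$ therefore has a
nonzero asymptotic expansion in powers of $1/x$ as $x\to-\infty$, which may be
differentiated term by term.

In the Fourier case, Lemma~\ref{lem:lower} applies with the $\nu$ phases
$t_jx$. In the Airy case, the standard expansions of $\Ai$ and $\Ai'$ on the
negative axis split the $j$-th summand into two terms, with phases
\[
 \pm\bigl(\tfrac23|x|^{3/2}-t_j|x|^{1/2}\bigr).
\]
In each amplitude, the contribution of $\Ai$ begins with an exponent in
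$-\frac14+\Z$, and that of $\Ai'$ begins with an exponent in $\frac14+\Z$.
These leading terms cannot cancel, so Lemma~\ref{lem:lower} applies with $2\nu$
phases. In both cases $\psi$ satisfies no equation of order less than $n$, and
(i) follows from Theorem~\ref{thm:main}(iii).

(ii) Let $E=\ker(K\one_I-\lambda)$ and $M=\dim E$. The number $\lambda$ is
real, and $\psi\mapsto\one_I\psi$ is a bijection from $E$ onto
$E^*=\ker(\one_IK-\lambda)$. If $D(\one_I\psi)=\one_I\phi$ with
$\psi,\phi\in E$, then $D\psi=\phi$ by analyticity. Hence
$\dim E^*_{a,b}\le\dim E_{a,b}$, and \eqref{strong} gives
\begin{equation}\label{selfdual}
 \dim\W_{a,b}E-\dim E_{a,b}\le na+mb .
\end{equation}
Let $k$ and $l$ be the ranks of the maps $\psi\mapsto\psi'$ and
$\psi\mapsto x\psi$ from $E$ to $\cS'/E$. For $(a,b)=(0,1)$, the left side of
\eqref{selfdual} is $(M+k)-(M-k)$. Thus $2k\le m$, and similarly $2l\le n$.

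We have $\dim\W_{a,0}E\le M+al$ for all $a$, so any $l+1$ elements of $E$ are
linearly dependent over $\C[x]$. We also have
$\dim E_{0,j+1}\ge\dim E_{0,j}-k$, because $E_{0,j+1}$ is the kernel of the map
$\psi\mapsto\psi^{(j+1)}$ from $E_{0,j}$ to $\W_{0,1}E/E$. If $M>kl$, there is
therefore a nonzero $\psi$ with $\psi,\psi',\dots,\psi^{(l)}\in E$. It
satisfies an equation of order at most $l<n$, which contradicts (i). Hence
$M\le kl$.

(iii) The functions $C[e^{-it_jy}]$ are analytic at infinity, so the formal
solutions given by Lemma~\ref{lem:lower} converge. The $\nu$ functions
$u_j=e^{it_jx}C[e^{-it_jy}]$ thus form a basis of solutions of $L$. Since
$\psi$ is entire, so is
\[
 u_j(x)-\psi(x)\int_I\frac{dy}{x-y}.
\]
The $u_j$ therefore branch at every endpoint of $I$, and continue analytically
along every path that avoids the endpoints. The leading coefficient of $L$ must
vanish at the $\mu$ endpoints. It has at most
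$\nu(\mu-1)-\mu=(\mu-1)(\nu-1)-1$ other zeros.
\end{proof}

\begin{observation}
In the Airy case with $I=[0,\infty)$ and $J=[c,\infty)$, we have
$\one_IK\one_I=\mathcal T_c^2$ and $(n,m)=(2,2)$. The theorem says that the
nonzero eigenvalues are simple, and that each eigenfunction satisfies a
second-order equation with quadratic coefficients. By the uniqueness in
Theorem~\ref{thm:main}(iii), this is \eqref{airyode}. The Fourier case with one
interval and one band gives the prolate equation in the same way. In both cases
$\dim\W_{a,1}\psi=2a+2$, so \eqref{introineq} is attained.
\end{observation}

\begin{observation}
For one interval and two bands, every eigenfunction with nonzero eigenvalue
satisfies a fourth-order equation of degree at most four. The fourth order
found by Morrison \cite{Mo63} at degenerate eigenvalues is thus the general
rule, and degeneracies are at most double. For a single interval, part (ii) is
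analogous to a theorem of Trench on Toeplitz matrices \cite{Tr}.
\end{observation}

\subsection{Truncation of a single transform}

For every $U\in\G$, the operator $(\one_JU\one_J)^*(\one_JU\one_J)$ is a closed
word, so Theorem~\ref{thm:main} applies to the singular functions of
$\one_JU\one_J$. For its eigenfunctions, the answer depends on $U$.

\begin{theorem}\label{thm:dichotomy}
Let $U\in\G$ be nonlocal, and let $J$ be a bounded finite union of intervals
with $\nu$ endpoints. Let $U\one_J\psi=\lambda\psi$, where $\psi\in L^2$ and
$\lambda$ are nonzero. Then $\psi$ satisfies an equation if and only if $U^l$
is a scalar for some $l\ge1$. In that case, the order can be taken to be at
most $\nu\sum_{j=1}^{l-1}\ord(U^jxU^{-j})$.
\end{theorem}

\begin{proof}
Suppose that $U^l$ is a scalar. Then $l\ge2$, and $(U\one_J)^l$ is a closed
word, which is compact by Lemma~\ref{lem:nonlocal}. Its eigenvalue $\lambda^l$
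has finite multiplicity, so Theorems~\ref{thm:words} and~\ref{thm:main} give
the equation and the bound on its order.

Conversely, suppose that $L\psi=0$ with $L\ne0$. Put $f=\one_J\psi$. Then
$f\ne0$, and $\psi=\lambda^{-1}Uf$ is real-analytic by
Lemma~\ref{lem:nonlocal}. Let $\mathcal I=\{D\in\W:Df=0\}$. The distribution
$Lf$ is supported on the endpoints of $J$, so a nonzero polynomial multiple of
$L$ lies in $\mathcal I$.

If $D\in\mathcal I$, then $D\psi=0$ in the interior of $J$, and hence on all of
$\R$. This means that $DUf=0$, that is, $U^{-1}DU\in\mathcal I$. By induction,
\[
 DU^kf=0\qquad\text{for all }D\in\mathcal I\text{ and all }k\ge0 .
\]
The $L^2$ solutions of a fixed nonzero $D$ form a finite-dimensional space,
since they are classical solutions away from the zeros of its leading
coefficient. Hence $X=\spn\{U^kf:k\ge0\}$ is finite-dimensional. As $U$ is
injective, $UX=X$, and so $f$ is a linear combination of the functions $U^kf$
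with $k\ge1$.

If every $U^k$ with $k\ge1$ were nonlocal, then $f$ would be real-analytic.
This is impossible for a nonzero function of compact support. So some $U^k$ is
local, with an underlying affine map $x\mapsto tx+s$. It has an eigenvector
$\phi\in X$. The finite measure $|\phi|^2dx$ is invariant under the affine map,
which must therefore be the identity or a reflection. Thus $U^{2k}$ is
multiplication by $e^{iQ}$ for a real polynomial $Q$. Since $\phi$ is an
eigenvector of this operator, $Q$ is constant, and $U^{2k}$ is a scalar.
\end{proof}

\begin{remark}
Since $\psi$ is real-analytic, an equation that holds on some interval holds on
$\R$. When no power of $U$ is a scalar, $\psi$ therefore satisfies no equation
even locally. This is the case for $U=\F^{-1}e^{ix^3/3}\F$, whose kernel is
$\Ai(x-y)$. The classical examples lie on the other side of the dichotomy,
because $\F^4=1$ and $\cA^2=1$.
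\end{remark}

\section{Applications}\label{sec:app}

We apply the preceding results to random matrices, to the shape of
eigenfunctions in phase space, to optics, and to a discrete problem.

\subsection{Kernels of random matrix theory}

Take $J=[0,\infty)$ in the Airy case of Theorem~\ref{thm:bands}. We find that
the Airy kernel, on any finite union of intervals that is bounded below and has
$\mu$ finite endpoints, has eigenfunctions that satisfy second-order equations
of degree at most $2\mu$, for all nonzero eigenvalues.

More generally, suppose that a kernel as in Theorem~\ref{thm:integrable}
defines a compact operator. Then its eigenfunctions with nonzero eigenvalue
satisfy equations of order at most $r$. One has $r=2$ for the Bessel kernel and
for the critical edge kernel of the Painlev\'e~I hierarchy, and $r=3$ for the
Pearcey kernel. Bothner \cite[Remark 1.17]{Bo} names the last two as kernels
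for which the method of commuting operators is ill suited. Their eigenfunctions
nevertheless satisfy equations of the same order as the functions that define
the kernels. By Lemma~\ref{lem:rules}, the conclusion persists for sums and
products of different kernels, with the values of $r$ added.

\subsection{Concentration on algebraic curves}

Replace the band $J$ in the Fourier case by $J/h$, and let $h\to0$. Then
$K\one_I$ acts microlocally as the identity inside each rectangle of
$I\times J$, so its symbol does not indicate where in these rectangles an
eigenfunction lives. We show that no eigenfunction can spread over a set of
positive area.

Let $\mathrm{Op}_h$ denote semiclassical Weyl quantization, and let $h_k\to0$.
Every sequence of unit vectors $\psi_k\in L^2$ has a subsequence along which
\begin{equation}\label{measure}
 \langle\mathrm{Op}_{h_k}(\phi)\psi_k,\psi_k\rangle\to\int\phi\,d\omega
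 \qquad\text{for all }\phi\in C_c^\infty(\R^2),
\end{equation}
where $\omega$ is a nonnegative measure \cite[Chapter 5]{Zw}.

\begin{theorem}\label{thm:curves}
Let $T_k$ be operators of one type $(n,m)$. Let $\psi_k$ be unit eigenfunctions
of $T_k$ whose eigenvalues have multiplicity at most $M$, and suppose that
\eqref{measure} holds. Then there is a nonzero real polynomial $\Phi(x,\xi)$,
of degree at most $m$ in $x$ and at most $n$ in $\xi$, that vanishes at all but
finitely many points of $\supp\omega$.
\end{theorem}

\begin{proof}
Let $\mathcal P_{a,b}$ be the space of polynomials of degree at most $a$ in $x$
and at most $b$ in $\xi$. For each $k$, identify $P\in\mathcal P_{a,b}$ with
$P(x,-ih_k\partial)\in\W_{a,b}$, writing the derivatives on the right. By
\eqref{weak}, the polynomials that annihilate $\psi_k$ form a subspace $N_k$ of
codimension at most $na+mb+M$. Along a subsequence, $N_k$ converges in the
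Grassmannian to a subspace $N$.

Let $P\in N$, and choose $P_k\in N_k$ with $P_k\to P$. For
$\phi\in C_c^\infty(\R^2)$, the symbolic calculus gives
\[
 \mathrm{Op}_{h_k}(\phi)\,P_k(x,-ih_k\partial)=\mathrm{Op}_{h_k}(\phi P)+o(1)
\]
in operator norm. Hence $\int\phi P\,d\omega=0$, and $P$ vanishes on
$\supp\omega$.

Let $\mathcal J$ be the ideal of polynomials that vanish on $\supp\omega$. We
have shown that $\mathcal J\cap\mathcal P_{a,b}$ has codimension at most
$na+mb+M$ for all $a,b$. In particular, $\mathcal J\ne0$. Let $\Phi$ be the
greatest common divisor of its elements. It can be taken real, since
$\mathcal J$ is closed under conjugation. The elements of $\mathcal J/\Phi$
have no common factor, so they have finitely many common zeros. Away from
these, $\Phi$ vanishes on $\supp\omega$.

Let $d_x$ and $d_\xi$ be the degrees of $\Phi$. For $a\ge d_x$ and
$b\ge d_\xi$, the multiples of $\Phi$ in $\mathcal P_{a,b}$ have codimension
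$(a+1)d_\xi+(b+1)d_x-d_xd_\xi$, and this is at most $na+mb+M$. Letting $a$ and
$b$ tend to infinity separately gives $d_\xi\le n$ and $d_x\le m$.
\end{proof}

By Theorem~\ref{thm:bands}(ii), the hypothesis on multiplicities holds for all
nonzero eigenvalues in the Fourier and Airy cases with $\mu$ and $\nu$ fixed.
The eigenvalues may be arbitrarily close to $0$ or to $1$.

\subsection{Beams and resonators}

Paraxial propagation over a distance $z$ is given by
$U_z=\F^{-1}e^{-izx^2/2}\F\in\G$. The beams of \cite{SS} optimize a
concentration problem with two cutoffs, and we can now treat any number of
them. Place $k\ge2$ bounded slits $J_1,\dots,J_k$ in planes
$0=z_1<\dots<z_k$, for example along a curved path, and put
$P_j=U_{z_j}^{-1}\one_{J_j}U_{z_j}$.

\begin{corollary}
Every initial profile $\psi$ of unit energy that maximizes the transmitted
energy $\|P_k\cdots P_1\psi\|^2$ satisfies an equation of order at most $4k-6$.
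\end{corollary}

\begin{proof}
The operator $T=P_1\cdots P_{k-1}P_kP_{k-1}\cdots P_1$ is compact, because
$P_2P_1$ is. It is nonzero, because the field behind a slit becomes
real-analytic as it propagates, and so cannot vanish on the next slit. A
maximizer is therefore an eigenfunction of $T$ with a positive eigenvalue.
Since $U_zxU_z^{-1}=x+iz\partial$, each of the $2k-3$ inner factors is of type
$(2,2)$, while $P_1$ is of type $(0,2)$. Apply Theorem~\ref{thm:main}.
\end{proof}

The modes of a strip resonator with one hard aperture are the solutions of
\begin{equation}\label{resonator}
 \lambda\psi(x)=\frac1{\sqrt{2\pi|\mathsf B|}}\int_{-1}^1
 \exp\Bigl(\frac{i(\mathsf Ay^2-2xy+\mathsf Dx^2)}{2\mathsf B}\Bigr)\psi(y)\,dy,
\end{equation}
where $\mathsf A$, $\mathsf D$ and $\mathsf B\ne0$ are real entries of the ray
matrix. In the confocal case $\mathsf A=\mathsf D=0$, the modes are prolate
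functions \cite{BG}. The case of plane mirrors, $\mathsf A=\mathsf D=1$, is the
Fox--Li problem \cite{FL,BBIN}.

\begin{corollary}
A nonzero solution of \eqref{resonator} with $\lambda\ne0$ satisfies an
equation if and only if $\mathsf A+\mathsf D=2\cos\theta$, where the Gouy phase
$\theta\in(0,\pi)$ is a rational multiple of $\pi$. In particular, no such mode
of the Fox--Li operator satisfies a linear differential equation with
polynomial coefficients.
\end{corollary}

\begin{proof}
The untruncated operator $U$ is a product of two quadratic phase factors, a
dilation and $\F$. Its automorphism is
\[
 x\mapsto\mathsf Dx+i\mathsf B\partial,\qquad
 \partial\mapsto i\mathsf B^{-1}(1-\mathsf A\mathsf D)x+\mathsf A\partial ,
\]
so $U$ is nonlocal. A power of $U$ is a scalar exactly when this linear map has
finite order. The map is not a scalar, has determinant $1$, and has trace
$\mathsf A+\mathsf D$. It therefore has finite order exactly under the stated
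condition. Apply Theorem~\ref{thm:dichotomy}.
\end{proof}

\subsection{Toeplitz matrices with step symbols}

Lemma~\ref{lem:abstract} also applies to sequences. Let $K$ be the convolution
operator on $\ell^2(\Z)$ whose symbol is a step function on the circle with
$\nu\ge2$ jumps. Let $I\subset\Z$ be a union of $\mu/2$ finite blocks of
consecutive integers. The matrices $\one_IK\one_I$ include the multiband
prolate matrices, whose displacement structure is studied in \cite{GHM}.

\begin{theorem}
Let $\lambda\ne0$ be an eigenvalue of $\one_IK\one_I$ of multiplicity $M$.
Extend an eigenvector to $\Z$ by $v=\lambda^{-1}K\one_Iv$. There are
polynomials $p_0,\dots,p_\nu$, not all zero, of degree at most $\nu(\mu-1)+M$,
such that
\[
 \sum_{j=0}^\nu p_j(k)\,v(k+j)=0\qquad\text{for all }k\in\Z .
\]
If $M=1$, the degrees can be taken to be at most $\nu(\mu-1)$.
\end{theorem}

\begin{proof}
Put $Gf(k)=f(k)/(k+i)$ and $Hf(k)=f(k+1)$. Let $R$ be the span of the
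$(a+1)(b+1)$ operators $G^lH^j$ with $0\le l\le a$ and $0\le j\le b$.

Let $\theta_1,\dots,\theta_\nu$ be the jumps of the symbol. Integration by
parts gives $(k-k')K_{kk'}=\sum_sc_se^{i(k-k')\theta_s}$ for some constants
$c_s$. The range of $[K,G]$ therefore lies in the span of the sequences
$e^{ik\theta_s}/(k+i)$. Since $K$ commutes with $H$, the ranges of all
$[K,\rho]$ with $\rho\in R$ lie in the span of the $\nu a$ sequences
$e^{ik\theta_s}(k+i)^{-l}$, where $1\le l\le a$.

Next, $[\one_I,\rho]f(k)$ vanishes unless $\one_I$ is nonconstant on
$\{k,\dots,k+b\}$, which happens for at most $\mu b$ values of $k$. Hence
Lemma~\ref{lem:abstract} applies to $B=K\one_I-\lambda$ with
$\dim Y\le\nu a+\mu b$.

Take $b=\nu$. By \eqref{abs1} and the count \eqref{surplus}, a nonzero element
of $R$ annihilates $v$ when $a=\nu(\mu-1)+M$. Multiplying it by $(k+i)^a$ gives
the recurrence. If $M=1$, then $\dim\ker B^*=1$, and the last term of
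\eqref{abs2} vanishes because $H^*$ has no eigenvector in $\ell^2(\Z)$. In that
case $a=\nu(\mu-1)$ suffices.
\end{proof}

For one block and one band, this gives a three-term recurrence with quadratic
coefficients, as is known for the discrete prolate sequences \cite{Sl78}. In
general, the number of parameters in the recurrence depends on $\mu$, $\nu$ and
$M$, and not on the size of the matrix.

\section{Conclusions}

The differential equations of the prolate and Airy eigenfunctions are the
smallest instances of a general phenomenon. In one variable, a sharp cutoff
fails to commute with differential operators only on a space whose dimension
grows linearly with their order and degree, while the number of such operators
grows quadratically. For every polynomial in closed words, this forces an
equation on each eigenfunction of finite multiplicity. The resulting order is
optimal in the Fourier and Airy cases of Theorem~\ref{thm:bands}, and
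Theorem~\ref{thm:dichotomy} shows that the assumption of closedness cannot be
dropped.

Two questions are left open. We have not shown that the degree bound $n(m-1)$
is attained beyond the classical cases. Also, our equations contain finitely
many unknown coefficients, which take the place of the single number $\chi$ in
\eqref{airyode}. Extending the algorithm of \cite{SS} to the operators studied
here would require a stable method for computing them.

\end{document}
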